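# Approximation by the self-organizing cluster process

Claude

*Autonomous unpublished manuscript*

> The self-organizing cluster process moves the nearest of $l$ particles a fraction $\alpha$ of the way toward each of a sequence of independent random points. We ask how well the particles approximate the distribution of these points when $l$ is large. Suppose the distribution has a density with Lipschitz logarithm on a convex body of dimension $\nu\ge2$, and let $0<\gamma<\alpha<1$. From every initial state the expected squared error, averaged over $l^2$ or more steps, is $O(l^{-\gamma/\nu})$. The same bound holds in equilibrium. For the uniform distribution on a planar rectangle, the equilibrium error has the optimal order $1/l$ when $\alpha$ is small enough in terms of $l$. The reason is that, for this distribution, every local minimum of the error is within a constant factor of the global minimum. The proofs use a Riesz energy and the area distortion theorem for quasiconformal maps.

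## 1. Introduction

The self-organizing cluster process of Burton and Faris [4] is a Markov chain in which finitely many particles compete for a stream of random points. It is also known as the Kohonen algorithm without neighbors, as competitive learning vector quantization, and as online $k$-means with constant step. In each case the particles are meant to serve as a discrete substitute for a continuous distribution.

Let $\Omega\subset\mathbf R^\nu$, $\nu\ge2$, be compact and convex with nonempty interior. Let $\mu$ be a probability measure on $\Omega$ with a positive density $p$ such that $\log p$ has Lipschitz constant $L$. This includes the uniform measure on a box, which is the setting of [4]. Fix $l\ge2$ and $0<\alpha<1$.

**Definition 1.** A state is a set $X$ of $l$ particles in $\Omega$. Let $\omega_1,\omega_2,\ldots$ be independent with law $\mu$. At step $n$ the particle $x\in X_{n-1}$ nearest to $\omega_n$ is *hit*, and $X_n$ is obtained by moving it to $x+\alpha(\omega_n-x)$. The *error* of a state is
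$$Q(X)=\int\min_{x\in X}|\omega-x|^2\,d\mu(\omega).$$

The points within distance $r$ of $X$ have measure at most $Clr^\nu$. Hence every state satisfies
$$Q(X)\ge c\,l^{-2/\nu}.\tag{1}$$
The best states attain this order (Zador [13]).

Burton and Faris proved, for fixed $l$, that the process forgets its initial state. Our question is whether what it learns instead is accurate. Does its error tend to zero as particles are added, and can it reach the order in (1)?

The difficulty is that the mean motion has very bad rest points. In a box with uniform measure, place the particles at the centers of $l$ equal parallel slabs. Each particle then has mean displacement zero, yet $Q$ stays bounded away from zero as $l\to\infty$. One must also exclude that most particles crowd into a small set where they are seldom hit.

We give two answers. For each fixed $\alpha$ and each $\gamma<\alpha$, the equilibrium error is $O(l^{-\gamma/\nu})$. In the sense of expected time averages, this accuracy is reached from any state within $l^2$ steps. For the uniform measure on a planar rectangle, the equilibrium error is of order exactly $1/l$ once $\alpha<\alpha_0(l)$. We do not obtain the optimal order for fixed $\alpha$, or in dimension greater than two.

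The closest earlier work is that of Bouton and Pagès [3], who prove uniform ergodicity under a convexity assumption and study the limits of the invariant measures as $\alpha\to0$. Fort and Pagès [6] treat such limits for general algorithms with constant step. So, Mahajan and Dasgupta [12] prove convergence to critical points for decreasing steps. These results concern fixed $l$, and the slab example shows that criticality alone gives no useful bound on the error.

On the deterministic side, Gruber [7] describes the geometry of global minimizers. Caglioti, Golse and Iacobelli [5] study a continuum limit of the planar gradient flow near the hexagonal lattice. For general data, local minima can be arbitrarily bad [9]. We know of no earlier bound on the equilibrium error that tends to zero with $l$ in dimension $\nu\ge2$, nor of an optimal-order bound for all local minima in a rectangle.

Both answers rest on an inequality along the rays issuing from a particle, which is Lemma 1. Lemma 2 turns it into a drift estimate for a Riesz potential. This gives the error bound, Theorem 1, and a polynomial bound on the time until a given particle is hit, Theorem 2. Lemma 3 shows that slow learning selects stable configurations. Lemmas 4 and 5 control the cells of such configurations, and Lemma 6 constructs from them a quasiconformal map of dilatation less than 3. Astala's theorem [1] then gives the optimal order, in Theorems 3 and 4.

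## 2. The ray lemma

For a point $\omega$, write $x=x(\omega)$ for the nearest particle, and put
$$u=\omega-x,\qquad w=|u|^2.$$
Ties have measure zero. The closed convex cell of points of $\Omega$ for which $x$ is a nearest particle is $V_x$.

We look at a hit from the position of a fixed particle $z$. For $0<\theta\le1$ put
$$r=|\omega-z|,\qquad a=|x-z|^2,\qquad b=r^2-\theta w .$$
Since $z$ is a particle, $w\le r^2$. If $\theta=1-\alpha$, the new position $y=x+\alpha u$ satisfies
$$|y-z|^2=\theta a+\alpha r^2-\alpha\theta w=\theta a+\alpha b.\tag{2}$$

The following ray lemma holds for any locally finite set of particles.

**Lemma 1.** *Let $h$ be positive, nonincreasing and Lipschitz on $[0,\infty)$. Along a ray $\omega=z+re$, with $|e|=1$, define*
$$\Psi(r)=\int_0^{w}h(t)\,dv,\qquad t=r^2-\theta v .$$
*Then $\Psi$ is locally Lipschitz, and for almost every $r$,*
$$h(b)(a-b)\le-r^{1-\nu}(r^\nu\Psi)'+\int_0^w\big[(\nu+1+\theta)h(t)+2th'(t)\big]\,dv.\tag{3}$$

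*Proof.* Locally $w$ is a minimum of finitely many quadratics in $r$, and $w'=2e\cdot u$ almost everywhere. Since $x-z=re-u$, we have $a=r^2-rw'+w$. Thus
$$a-b=(1+\theta)w-rw'.$$
Differentiating $\Psi=\theta^{-1}\int_b^{r^2}h$ gives
$$\Psi'=h(b)w'+2r\int_0^wh'(t)\,dv .$$
Also $wh(b)=\int_0^w[h(t)-\theta vh'(t)]\,dv$. These three identities give
$$h(b)(a-b)+r^{1-\nu}(r^\nu\Psi)'=\int_0^w\Big[(\nu+1+\theta)h(t)+\big(2r^2-(1+\theta)\theta v\big)h'(t)\Big]dv .$$
The coefficient of $h'(t)$ is at least $2t$, and $h'\le0$. □

For the rest of this section and the next, scale $\Omega$ to have diameter 1, take $\theta=1-\alpha$, and fix $0<\gamma<\alpha$. Positive constants $c,C$ depend only on $\Omega,L,\alpha,\gamma$. For a cutoff $0<\eta\le1$ define
$$h_0(t)=t^{-(\nu+2-\gamma)/2}e^{-\lambda t/2},\qquad \lambda=\frac{L^2}{2\alpha(\alpha-\gamma)},$$
$$h(t)=h_0(\max(t,\eta^2)),\qquad g(t)=\int_t^\infty h(s)\,ds .$$
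The function $g$ is convex and decreasing, and
$$0\le g\le C\eta^{\gamma-\nu}.\tag{4}$$
When $L=0$, the kernel $g(r^2)$ is a multiple of the Riesz kernel $r^{\gamma-\nu}$ for $r\ge\eta$. Its role resembles that of the radial barriers used for elliptic equations in nondivergence form.

The expected change in the potential at $z$ due to the other particles is
$$I(X,z)=\int_{\Omega\setminus V_z}\big[g(|y-z|^2)-g(|x-z|^2)\big]\,d\mu(\omega).$$
The next statement is the spreading lemma. It says that error anywhere in the region tends to lower the potential at a particle with a small cell.

**Lemma 2.** *For every state $X$ and every $z\in X$,*
$$I(X,z)\le C\big(\mu(V_z)^{\gamma/\nu}+\eta^\gamma\big)-c\,Q(X).\tag{5}$$

*Proof.* By (2) and two uses of convexity,
$$g(|y-z|^2)-g(a)\le\alpha\big(g(b)-g(a)\big)\le\alpha h(b)(a-b).$$
A ray from $z$ meets $V_z$ in an interval $[0,r_0]$ and $\Omega$ in an interval $[0,r_1]$. Multiply (3) by $pr^{\nu-1}$ and integrate by parts over $[r_0,r_1]$. The boundary term at $r_1$ is nonpositive, and the derivative of $p$ along the ray is at most $Lp$. Therefore
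$$\int_{r_0}^{r_1}h(b)(a-b)\,pr^{\nu-1}dr\le Cr_0^\nu\Psi(r_0)+\int_{r_0}^{r_1}\!\int_0^wB\,dv\;pr^{\nu-1}dr,\tag{6}$$
where $B=(\nu+2-\alpha+Lr)h(t)+2th'(t)$. Throughout, $\alpha r^2\le t\le1$.

We have $\Psi(r_0)\le r_0^2h(\alpha r_0^2)$, so the first term is at most $Cr_0^\gamma$. By Hölder's inequality its integral over directions is at most
$$C\Big(\int r_0^\nu\,de\Big)^{\gamma/\nu}\le C\mu(V_z)^{\gamma/\nu}.$$

For $t>\eta^2$, the choice of $\lambda$ gives
$$B=(\gamma-\alpha+Lr-\lambda t)h(t)\le-\tfrac12(\alpha-\gamma)h(t)\le-c .$$
For $t<\eta^2$ we have $r<\eta/\sqrt\alpha$ and $B\le C\eta^{\gamma-\nu-2}$. Since $w\le r^2$, the second term of (6), integrated over directions, is at most
$$C\eta^\gamma-c\int_{\Omega\setminus V_z}w\,d\mu .$$
Finally, $\int_{V_z}w\,d\mu\le\mu(V_z)\le\mu(V_z)^{\gamma/\nu}$. This proves (5). □

## 3. Spreading and hitting

Summing the spreading lemma over the particles gives the first main result.

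**Theorem 1.** *Let $\mu$ have a density with Lipschitz logarithm on a convex body in $\mathbf R^\nu$, $\nu\ge2$, and let $0<\gamma<\alpha<1$. There is a constant $C$ such that for all $l\ge2$, all $n\ge1$ and all initial states,*
$$\frac1n\sum_{k=0}^{n-1}\mathbf E\,Q(X_k)\le C\,l^{-\gamma/\nu}\Big(1+\frac{l^2}{n}\Big).\tag{7}$$
*Every invariant probability measure $\pi$ satisfies $\int Q\,d\pi\le Cl^{-\gamma/\nu}$.*

*Proof.* Take $\eta=l^{-1/\nu}$. Let $W(X)$ be the sum of $g(|x-z|^2)$ over unordered pairs of distinct particles. By (4), $0\le W\le Cl^{3-\gamma/\nu}$.

Only one particle moves at each step, and concavity gives $\sum_z\mu(V_z)^{\gamma/\nu}\le l^{1-\gamma/\nu}$. Hence
$$\mathbf E[W(X_{k+1})-W(X_k)\mid X_k]=\sum_{z\in X_k}I(X_k,z)\le Cl^{1-\gamma/\nu}-c\,l\,Q(X_k).$$
Sum over $k<n$ to obtain (7). For the last assertion, give $X_0$ the law $\pi$ and let $n\to\infty$. □

**Corollary 1.** *Under the same hypotheses, the Hausdorff distance $s(X)$ between $X$ and $\Omega$ satisfies $\int s^{\nu+2}d\pi\le Cl^{-\gamma/\nu}$.*

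*Proof.* Take a point of $\Omega$ at distance $s$ from $X$. The ball of radius $s/2$ about it has $\mu$-measure at least $cs^\nu$, by convexity. On that ball $w\ge s^2/4$. Thus $Q\ge cs^{\nu+2}$. □

The hitting lemma of Burton and Faris [4, Corollary 1] shows that no particle can be neglected forever, but it does not estimate the dependence on $l$. Applying Lemma 2 to a single particle gives a polynomial estimate.

**Theorem 2.** *Under the hypotheses of Theorem 1, from any initial state, the expected time until any specified particle is hit is at most $Cl^{1+2/\gamma}$.*

*Proof.* Let $z$ be the initial position of the particle and $T$ the step at which it is first hit. Let $\Phi_k$ be the sum of $g(|x-z|^2)$ over the other particles at time $k$. For $k<T$, let $m_k$ be the measure of the cell of $z$.

We have $m^{\gamma/\nu}\le\eta^\gamma+\eta^{\gamma-\nu}m$ for all $m\ge0$. Choose $\eta^\gamma$ to be a sufficiently small constant multiple of $l^{-2/\nu}$. Then (1) and (5) give, on $\{k<T\}$,
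$$\mathbf E[\Phi_{k+1}-\Phi_k\mid\omega_1,\ldots,\omega_k]\le C\eta^{\gamma-\nu}m_k-\eta^\gamma .$$
Now $\mathbf E\sum_{k<T\wedge n}m_k=\mathbf P[T\le n]\le1$, and $\Phi_0\le Cl\eta^{\gamma-\nu}$. Summation yields
$$\mathbf E[T\wedge n]\le Cl\eta^{-\nu}\le Cl^{1+2/\gamma}.$$
Let $n\to\infty$. □

## 4. Slow learning

The exponent in Theorem 1 deteriorates as $\alpha\to0$. In the plane a different use of the ray lemma handles this limit. From now on $\Omega$ is a planar rectangle, scaled to have area 1, and $\mu$ is Lebesgue measure. We write $|E|$ for the area of a set $E$.

Label the particles, and let $\mathcal U\subset\Omega^l$ be the set of configurations of distinct interior points. Let $\Lambda_{xx'}$ be the common edge of $V_x$ and $V_{x'}$, which may be empty. On $\mathcal U$ the function $Q/2$ is twice continuously differentiable (see [11]). Its gradient $G$ and Hessian $A$ are given by
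$$G_x=-\int_{V_x}u\,d\omega,\qquad A_{xx}=|V_x|\,I-\sum_{x'\ne x}\frac1{|x-x'|}\int_{\Lambda_{xx'}}(\omega-x)\otimes(\omega-x),\tag{8}$$
$$A_{xx'}=\frac1{|x-x'|}\int_{\Lambda_{xx'}}(\omega-x)\otimes(\omega-x')\qquad(x'\ne x).$$

In fact $A$ is locally Lipschitz on $\mathcal U$. The edge $\Lambda_{xx'}$ is cut out of the bisector of $x,x'$ by the sides of $\Omega$ and by the bisectors of $x$ with other particles. None of these lines coincides with that bisector. A transversal line has an intersection point that moves smoothly. A parallel line does not meet the bisector near $\Omega$ after a small perturbation. So the limits of integration are locally maxima and minima of smooth functions.

**Definition 2.** A configuration in $\mathcal U$ is *stable* if $G=0$ and $A$ is positive semidefinite.

The condition $G=0$ says that each particle is the centroid of its cell. Every local minimum of $Q$ on $\Omega^l$ is stable. Indeed, separating two coincident particles lowers $Q$, and so does moving a particle toward its centroid. Thus a local minimum lies in $\mathcal U$, where the derivative tests apply.

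The following selection lemma is in the spirit of [3] and [6]. We give a proof, by the usual diffusion rescaling, because the critical points may be degenerate or nonisolated.

**Lemma 3.** *Fix $l$, and let $\pi_\alpha$ be invariant probability measures, with the particles labeled in uniformly random order. Every weak limit of $\pi_\alpha$ as $\alpha\to0$ is concentrated on stable configurations.*

*Proof.* The measures $\pi_\alpha$ are invariant for the labeled chain. Suppose $\pi_\alpha\to\pi_0$ along a sequence. Constants in this proof may depend on $l$.

*Step 1. Particles do not coincide in the limit.* Take a smooth function $\varphi$ with $0\le\varphi'\le1$, with $\varphi'=1$ on $[0,\varepsilon]$ and $\varphi'=0$ on $[2\varepsilon,\infty)$. Suppose $x$ is hit, and let $\delta(\omega)$ be the distance from $\omega$ to the bisector of $x$ and $x'$. Projection on the direction of $x-x'$ gives
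$$|y-x'|\ge|x-x'|+\alpha\big(\delta(\omega)-\tfrac12|x-x'|\big).$$
Also $\int_{V_x}\delta\ge c|V_x|^2$, since the area of a strip in $\Omega$ is at most a constant times its width.

Let $N_\varepsilon$ be the sum of $|V_x|^2$ over the particles that have another particle within distance $\varepsilon$. Stationarity of $\sum\varphi(|x-x'|)$, summed over pairs, and Taylor's formula give
$$\int N_\varepsilon\,d\pi_\alpha\le C\varepsilon+C_\varepsilon\alpha.\tag{9}$$

Suppose $\pi_0$ charges configurations with a multiple point. Then, for some $r>0$, it gives mass $m>0$ to those having a multiple point at distance at least $r$ from all other occupied points. Let $\varepsilon<r/10$, and move each particle of such a configuration by less than $\varepsilon/2$. The particles from the multiple point remain within $\varepsilon$ of each other, and their cells cover the part of $\Omega$ within $r/4$ of that point. So $N_\varepsilon\ge cr^4$ on an open set of $\pi_0$-measure at least $m$. By (9), $cmr^4\le C\varepsilon$ for all small $\varepsilon$, a contradiction.

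*Step 2. The gradient is of order $\sqrt\alpha$.* Write one step as $\Delta X=\alpha U$, where $U$ has $u$ in the place of the particle hit and zero elsewhere. Given $X$, the mean of $U$ is $-G$. Its second moment matrix $\Sigma$ is block diagonal, with positive definite blocks $\int_{V_x}u\otimes u$.

Using the old cells to bound the new error gives
$$\tfrac12\Delta Q\le\alpha\,G\cdot U+C\alpha^2 .$$
By stationarity, $\int|G|^2d\pi_\alpha\le C\alpha$. Put $Z=G/\sqrt\alpha$. Along a subsequence $(X,Z)$ converges in law, and the limit has $\mathbf E|Z|^2<\infty$. By Step 1 and the continuity of $G$ at distinct points, the limit has $G(X)=0$. Centroids are interior points, so $X\in\mathcal U$ almost surely.

*Step 3. The Hessian has no negative eigenvalue.* On compact subsets of $\mathcal U$, the Lipschitz property of $A$ gives
$$\Delta Z=\sqrt\alpha\,AU+O(\alpha^{3/2}).$$
Apply stationarity to $\psi(X)\chi(Z)$, where $\psi$ and $\chi$ are smooth with compact support in $\mathcal U$ and $\mathbf R^{2l}$. The terms involving $\Delta\psi$ have conditional mean $O(\alpha^{3/2})$. Dividing by $\alpha$ and passing to the limit gives
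$$\mathbf E\Big[\psi(X)\Big(-AZ\cdot\nabla\chi(Z)+\tfrac12\operatorname{tr}\big(A\Sigma A\,D^2\chi(Z)\big)\Big)\Big]=0 .$$
Since $\mathbf E|Z|^2<\infty$, a cutoff extends this to quadratic $\chi$. Hence $P=\mathbf E[Z\otimes Z\mid X]$ satisfies
$$AP+PA=A\Sigma A$$
almost surely. If $Av=\zeta v$ with $\zeta<0$ and $v\ne0$, this says that $2\zeta\,v\cdot Pv=\zeta^2\,v\cdot\Sigma v$. The left side is nonpositive and the right side is positive, which is impossible. □

## 5. Shape and size of stable cells

Fix a stable configuration. Extend it to the plane by repeated reflection in the sides of $\Omega$. The cells of the resulting doubly periodic set are the cells $V_x$ and their reflections. Each particle is still the centroid of its cell.

Let $d(x)$ be the distance from $x$ to the nearest other particle of the extended set, and let $R(x)=\max_{\omega\in V_x}|\omega-x|$. Thus $V_x$ lies between the disks of radii $d(x)/2$ and $R(x)$ about $x$. From now on constants depend only on the rectangle. The first estimate is the shape lemma.

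**Lemma 4.** *There is a constant $K$ such that $R(x)\le Kd(x)$ for every particle.*

*Proof.* Take $x\in\Omega$, and write $d=d(x)$ and $R=R(x)$. The centroid of a planar convex body is at least a third of the corresponding width from each supporting line. So $V_x$ lies in a strip of width $3d/2$, and $|V_x|\le3dR$. If $3d/2$ is at least the shorter side of $\Omega$, there is nothing to prove. Assume otherwise, and suppose that $R\ge100d$.

Let $\Lambda$ be the union of the edges of $V_x$ interior to $\Omega$. The trace of $A_{xx}$ is nonnegative, so (8) gives
$$\sum_{x'}\frac1{|x-x'|}\int_{\Lambda_{xx'}}|\omega-x|^2\le2|V_x| .$$
Division of the cell into triangles gives $\sum_{x'}|x-x'|\operatorname{length}(\Lambda_{xx'})\le4|V_x|$. By the Cauchy–Schwarz inequality,
$$\int_\Lambda|\omega-x|\le\sqrt8\,|V_x|\le9dR.\tag{10}$$

Now consider the chords of $V_x$ perpendicular to the strip, indexed by the signed distance $t$ of their lines from $x$. The values of $t$ include an interval of length $R-3d/2$ with one endpoint at 0. A chord with both ends on $\partial\Omega$ either lies along a side or passes within $3d/2$ of a corner. Such chords account for a set of $t$ of measure at most $12d$. Every other chord has an end on $\Lambda$, where $|\omega-x|\ge|t|$. Therefore
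$$\int_\Lambda|\omega-x|\ge\tfrac12(R-14d)^2\ge\tfrac14R^2 .$$
With (10) this gives $R\le36d$, a contradiction. □

The Hessian is not needed again. The following growth lemma uses only the shape lemma and the centroid condition.

**Lemma 5.** *For every $\delta>0$ there is a constant $C_\delta$ such that all particles $x,z$ satisfy*
$$R(x)\le C_\delta\,d(z)+\delta|x-z|.\tag{11}$$

*Proof.* Apply Lemma 1 to the extended set with
$$\theta=1,\qquad\eta=d(z),\qquad h(t)=\max(t,\eta^2)^{-2+\gamma/2},$$
where $\gamma\in(0,\frac12]$ is to be chosen. Until that choice, constants do not depend on $\gamma$.

Now $b-a=2(x-z)\cdot u$. The centroid condition shows that $h(a)(a-b)$ has integral zero on each cell. So $h(b)(a-b)$ has the same integral over the plane as
$$\Gamma=\big(h(b)-h(a)\big)(a-b)\ge0 .$$
These integrals converge absolutely, since $w$ is bounded and the integrands are $O(r^{\gamma-3})$.

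Integrate (3) over the plane. The quantity $r^2\Psi$ vanishes at zero and at infinity. The bracket equals $\gamma h(t)$ for $t>\eta^2$ and $4\eta^{\gamma-4}$ for $t<\eta^2$. Thus
$$\int\Gamma\le\gamma\int wh(b)+4\eta^{\gamma-2}\,|\{b<\eta^2\}| .$$
If $b<\eta^2$, then every particle $x'\ne z$ satisfies
$$2(\omega-z)\cdot(x'-z)<|x'-z|^2+\eta^2\le2|x'-z|^2 .$$
This places $(\omega+z)/2$ in $V_z$. Hence $|\{b<\eta^2\}|\le4|V_z|\le C\eta^2$. Since also $\int_{V_z}wh(b)\le C\eta^\gamma$, we obtain
$$\int\Gamma\le\gamma\sum_{x\ne z}\int_{V_x}wh(b)+C\eta^\gamma.\tag{12}$$

Consider one cell with $x\ne z$, and write $d=d(x)$. Here $a\ge\max(\eta^2,d^2)$. The set where $|u|\le d/2$ and $u\cdot(x-z)\ge d\sqrt a/4$ has area $cd^2$. On it $d\sqrt a/2\le b-a\le a$. Since $|h'|\ge ch(a)/a$ on $(a,2a)$, it follows that
$$\int_{V_x}\Gamma\ge c\,h(a)\,d^4.\tag{13}$$

If $b\ge a/2$, then $h(b)\le4h(a)$. If $b<a/2$, then $w\le K^2a\le2K^2(a-b)$. In both cases $wh(b)\le4wh(a)+2K^2\Gamma$. Lemma 4 and (13) now give
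$$\int_{V_x}wh(b)\le C_1\int_{V_x}\Gamma .$$
Choose $\gamma$ with $\gamma C_1\le\frac12$. Then (12) gives $\int\Gamma\le C\eta^\gamma$, and (13) yields
$$\Big(\frac{d(x)}{|x-z|}\Big)^4\le C\Big(\frac{d(z)}{|x-z|}\Big)^\gamma .$$
So $R(x)\le\delta|x-z|$ when $|x-z|/d(z)$ exceeds a constant depending on $\delta$. For the remaining $x\neq z$ we have $R(x)\le K|x-z|\le C_\delta d(z)$. The case $x=z$ is Lemma 4. □

## 6. The optimal order in the plane

A Lipschitz homeomorphism $F$ of the plane is $K_0$-quasiconformal if $\|DF\|^2\le K_0\det DF$ almost everywhere. We use Astala's area distortion theorem ([1]; see [2], Section 13.1) in the following form. For every such $F$, every disk $B$ and every measurable $E\subset B$,
$$\frac{|F(E)|}{|F(B)|}\ge c(K_0)\Big(\frac{|E|}{|B|}\Big)^{K_0}.\tag{14}$$
Leonetti and Nesi [10] used this theorem to control the concentration of fields in planar composites. We apply it to a stress field of the kind introduced by Irving and Kirkwood [8], in which the centroid condition plays the part of force balance. The result is the mapping lemma.

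**Lemma 6.** *There is a constant $K_0\in(1,3)$ such that each stable configuration $X$ admits a Lipschitz $K_0$-quasiconformal map $F$ with the following properties.*

(i) *$\|DF\|\le Cd(z)^2$ almost everywhere on each cell $V_z$.*

(ii) *The image of a period rectangle has area at least $cQ(X)^2$.*

*Proof.* *Step 1. There is a divergence-free stress.* Define a periodic, locally integrable, positive semidefinite symmetric matrix field $\sigma$ by
$$\int\operatorname{tr}(\sigma\Xi)=\int\Big[\tfrac12w\operatorname{tr}\Xi(\omega)+\int_0^1u\cdot\Xi(x+tu)\,u\,dt\Big]d\omega$$
for continuous matrix fields $\Xi$ of compact support. Take $\Xi=Dv$, with $v$ a smooth vector field of compact support. Since $\nabla w=2u$, the right side is
$$\int\big[-u\cdot v(\omega)+u\cdot(v(\omega)-v(x))\big]d\omega=-\sum_xv(x)\cdot\int_{V_x}u=0 .$$
Thus $\operatorname{div}\sigma=0$.

Put $T_x=\int_{V_x}u\otimes u$. Since cells are convex,
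$$\int_{V_x}\sigma=\tfrac12(\operatorname{tr}T_x)I+T_x .$$
By Lemma 4, $T_x\ge\tau(\operatorname{tr}T_x)I$ for a constant $0<\tau\le\frac12$. Hence
$$\int_{V_x}\sigma\ge\Big(\frac14+\frac\tau2\Big)\Big(\int_{V_x}\operatorname{tr}\sigma\Big)I.\tag{15}$$
In particular, the two eigenvalues of this matrix have ratio strictly less than 3.

The rows of the cofactor matrix
$$S=\begin{pmatrix}\sigma_{22}&-\sigma_{12}\\-\sigma_{12}&\sigma_{11}\end{pmatrix}$$
have zero curl. Therefore $S=Df$ for a map $f\in W^{1,1}_{\rm loc}$, and $f(\xi)-M\xi$ is periodic, where $M$ is the mean of $S$. Any average of $S$ has the same eigenvalues as the corresponding average of $\sigma$. So $\operatorname{tr}M=2Q$, and (15) gives $\det M\ge Q^2/4$.

*Step 2. Local averages of the stress inherit (15).* Let $\varepsilon>0$ be a small number, to be fixed in terms of $\tau$. Define
$$\rho(\xi)=\sup_x\big(\varepsilon^{-1}R(x)-\varepsilon|\xi-x|\big).$$
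This function is periodic and $\varepsilon$-Lipschitz. It is positive, as one sees by taking $x$ with $\xi\in V_x$. Lemma 5 with $\delta=\varepsilon^2$ shows that
$$\rho\le C_\varepsilon\,d(z)\quad\text{on }V_z.\tag{16}$$

Let $k(y)$ be the probability density on $\mathbf R^2$ proportional to $(1+|y|^2)^{-5}$. Fix $\xi$ and put $\omega=\xi+\rho(\xi)y$. Let $\langle\cdot\rangle$ denote integration against $k(y)\,dy$, and set
$$m_0=\langle\operatorname{tr}\sigma\rangle,\qquad m_2=\langle(1+|y|^2)\operatorname{tr}\sigma\rangle .$$
Both are finite by periodicity.

In the coordinate $y$, the cell with particle $y_x$ has radius at most $\varepsilon(1+|y_x|)$, by the definition of $\rho$. So across any cell, $k$ varies by a factor $1+O(\varepsilon)$, and $k\,y\otimes y$ varies by $O(\varepsilon)(1+|y|^2)k$. The implied constants are absolute. Summing (15) over the cells gives
$$\langle\sigma\rangle\ge\Big(\frac14+\frac\tau2-O(\varepsilon)\Big)m_0I,\qquad
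\langle y\cdot\sigma y\rangle\ge\frac14(m_2-m_0)-O(\varepsilon)m_2.\tag{17}$$
Since $\int_{V_x}\operatorname{tr}\sigma\le2R(x)^2|V_x|$, the same comparison gives
$$m_0\le C\rho(\xi)^2.\tag{18}$$

Now test $\operatorname{div}\sigma=0$ against the field $y(1+|y|^2)^{-4}$, whose decay permits a cutoff. The result is $m_2=8\langle y\cdot\sigma y\rangle$. By (17), for small $\varepsilon$,
$$m_2\le3m_0.\tag{19}$$

*Step 3. The averaged map is quasiconformal.* Define
$$F(\xi)=\int f(\xi+\rho(\xi)y)\,k(y)\,dy .$$
The integral is a smooth function of the center and of the positive radius. Hence $F$ is Lipschitz, $F(\xi)-M\xi$ is periodic, and almost everywhere
$$DF=\langle S\rangle+\langle Sy\rangle\otimes\nabla\rho .$$
By (19) the last term has norm at most $3\varepsilon m_0$. The matrix $\langle S\rangle$ has trace $m_0$, and its smaller eigenvalue is bounded below by (17). We can therefore fix $\varepsilon$ so that
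$$v\cdot DF\,v\ge\frac{1+\tau}4\,m_0|v|^2\quad\text{for all }v,\qquad\|DF\|\le\frac34\,m_0.\tag{20}$$

As a function of $\xi$, $m_0$ is continuous, positive and periodic. So $F$ is strongly monotone, and hence a homeomorphism of the plane. By (20) it is quasiconformal with $K_0=3/(1+\tau)$.

Property (i) follows from (16), (18) and (20). The image of a period rectangle is a fundamental domain for the image of the period lattice under $M$. Its area is $4\det M\ge Q^2$, which proves (ii). □

**Theorem 3.** *Let $\mu$ be uniform on a planar rectangle. There are constants $C,\beta>0$, depending only on the rectangle, such that every stable configuration of $l$ particles satisfies*
$$Q(X)\le C/l .$$
*Moreover, for each $t>0$, at most $Ct^{2\beta}l$ particles have another particle within distance $t/\sqrt l$. In particular, every local minimum of $Q$ is within a constant factor of the global minimum, uniformly in $l$.*

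*Proof.* Let $E_s$ be the union of the cells in $\Omega$ with $d(x)\le s$. Let $B$ be a fixed disk containing $\Omega$ and a period rectangle. Lemma 6 gives
$$|F(E_s)|\le Cs^4|E_s|,\qquad|F(B)|\ge cQ^2 .$$
Substitution in (14) gives $|E_s|^{K_0-1}\le Cs^4/Q^2$. That is,
$$|E_s|\le C\Big(\frac{s^2}Q\Big)^{1+\beta},\qquad 1+\beta=\frac2{K_0-1}.$$
We have $\beta>0$ precisely because $K_0<3$.

A cell with $s/2<d(x)\le s$ has area at least $cs^2$. So the number of such cells in $\Omega$ is at most $CQ^{-1}(s^2/Q)^\beta$. Summing over $s,s/2,s/4,\ldots$ gives
$$\#\{x\in X:d(x)\le s\}\le\frac CQ\Big(\frac{s^2}Q\Big)^\beta.\tag{21}$$
Take $s=\sqrt Q$. At most $C/Q$ particles have $d(x)\le\sqrt Q$. The cell of each other particle has area at least $cQ$, so these also number at most $C/Q$. Thus $l\le C/Q$.

The second assertion follows from (21) and (1). The last follows from (1) and the stability of local minima. □

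We can now return to the process and prove the second main result.

**Theorem 4.** *Let $\mu$ be uniform on a planar rectangle. There are constants $c,C>0$, depending only on the rectangle, with the following property. For each $l\ge2$ there is $\alpha_0(l)>0$ such that, for $0<\alpha<\alpha_0(l)$, the invariant probability measure $\pi_\alpha$ of the self-organizing cluster process satisfies*
$$\frac cl\le\int Q\,d\pi_\alpha\le\frac Cl .$$

*Proof.* The invariant measure exists and is unique [4, Theorem 3 and Corollary 2]. The lower bound is (1). The space $\Omega^l$ is compact and $Q$ is continuous on it. By Lemma 3 and Theorem 3, every weak limit of $\pi_\alpha$ as $\alpha\to0$ has mean error at most $C/l$. The upper bound follows on doubling $C$. □

The proof gives no estimate for $\alpha_0(l)$. Whether the order $l^{-2/\nu}$ holds for fixed $\alpha$ remains open here, even in the plane.

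## References

[1] Astala, K. (1994). Area distortion of quasiconformal mappings. *Acta Math.* **173** 37–60.

[2] Astala, K., Iwaniec, T. and Martin, G. (2009). *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*. Princeton Univ. Press.

[3] Bouton, C. and Pagès, G. (1997). About the multidimensional competitive learning vector quantization algorithm with constant gain. *Ann. Appl. Probab.* **7** 679–710.

[4] Burton, R. M. and Faris, W. G. (1996). A self-organizing cluster process. *Ann. Appl. Probab.* **6** 1232–1247.

[5] Caglioti, E., Golse, F. and Iacobelli, M. (2018). Quantization of probability distributions and gradient flows in space dimension 2. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **35** 1531–1555.

[6] Fort, J.-C. and Pagès, G. (1999). Asymptotic behavior of a Markovian stochastic algorithm with constant step. *SIAM J. Control Optim.* **37** 1456–1482.

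[7] Gruber, P. M. (2004). Optimum quantization and its applications. *Adv. Math.* **186** 456–497.

[8] Irving, J. H. and Kirkwood, J. G. (1950). The statistical mechanical theory of transport processes. IV. The equations of hydrodynamics. *J. Chem. Phys.* **18** 817–829.

[9] Kanungo, T., Mount, D. M., Netanyahu, N. S., Piatko, C. D., Silverman, R. and Wu, A. Y. (2004). A local search approximation algorithm for $k$-means clustering. *Comput. Geom.* **28** 89–112.

[10] Leonetti, F. and Nesi, V. (1997). Quasiconformal solutions to certain first order systems and the proof of a conjecture of G. W. Milton. *J. Math. Pures Appl.* **76** 109–124.

[11] Liu, Y., Wang, W., Lévy, B., Sun, F., Yan, D.-M., Lu, L. and Yang, C. (2009). On centroidal Voronoi tessellation—energy smoothness and fast computation. *ACM Trans. Graph.* **28** Article 101.

[12] So, G., Mahajan, G. and Dasgupta, S. (2022). Convergence of online $k$-means. arXiv:2202.10640.

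[13] Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* **28** 139–149.
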